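# Isolating $k$ Separated Link Failures in Planar Mesh Networks with $4k+1$ Noisy Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the isolation of up to $k$ simultaneous link failures from one noisy steady-state reading per sensor. The network is an undirected planar mesh of $N$ nodes, meaning that it has no bottleneck at any scale. Its constant input and its link laws are known. The laws may be nonlinear, and are arbitrary subject to having slopes in a fixed positive range. Suppose that the failed links are at least $d\ge Ck$ hops apart and satisfy a local connectivity condition, which holds in the interior of a square grid. We prove that any $4k+1$ boundary sensors that are also $d$ hops apart identify the failed links exactly, provided that the ratio of the smallest fault amplitude to the noise exceeds $N^{C}(2+N/d^2)^{Ck}$. Neither requirement can be substantially relaxed. On a cylindrical grid, $4k$ equally spaced sensors can fail without any noise, and for $25k^2d\le\sqrt N$ the noise bound is optimal up to the constant $C$. On the square grid, $4k+1$ sensors also isolate scattered failures with $k$ as large as order $\sqrt N$, at a smaller noise level. Finally, for planar directed networks of heterogeneous LTI systems with positive high-frequency gains, we give a disjoint-path condition under which exact derivative jumps separate simultaneous failures.

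## I. Introduction

Fault Detection and Isolation (FDI) in a large infrastructure network must rely on few sensors of finite accuracy, and the most dangerous events involve several links at once. A designer therefore needs to know how many sensors isolate $k$ simultaneous failures and how accurate they must be. The answer should hold for the weights that the network actually has, which need not be generic.

Rahimian and Preciado [1] showed that a single link failure causes a jump in an output derivative whose order encodes the distance to the sensor, and they based a sensor placement method on this fact. Their signatures require exact derivatives of high order and depend only on the head of the failed link. They name statistical detection, heterogeneous agents and limited sensor budgets as the next questions. Graph conditions for isolating several faults are given in [2]–[4]. These hold for generic weights and do not by themselves bound the tolerable noise. A sufficient condition valid for all weights, for a prescribed list of faults and exact data, appears in [5]. In power systems, multiple outages are located by sparse regression and related searches [6], [7], and recovery guarantees are known when the measurements outside an attacked zone are available [8]. Active probing for one faulty resistor is studied in [9], and recovery of a planar network from its full boundary response in [10]. To our knowledge, no earlier result combines a sensor count depending only on $k$, arbitrary weights in a fixed range, and a noise tolerance polynomial in the network size.

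The main objective of this paper is to prove such a result for separated failures in planar meshes. Theorem 1 shows that $4k+1$ well-spaced boundary sensors suffice, with
$$O\big(\log N+k\log(2+N/d^2)\big)$$
bits of accuracy relative to the smallest fault, where $d$ is the separation. The coefficient of $\log N$ does not depend on $k$. On a square grid, polynomial accuracy thus isolates order $\log N/\log\log N$ randomly placed failures. Theorem 2 gives converses for both the sensor count and the accuracy. These results concern the information in the readings; our decoder is an exhaustive search.

The noise bound resembles the super-resolution laws for Fourier measurements [11], [12]. For the constant-coefficient Laplace equation, point sources can also be recovered algebraically [13]. Arbitrary weights provide neither structure. We use instead the conjugate potential of Brooks, Smith, Stone and Tutte [14], and a discrete, localized form of the length–area method for multivalent functions [15]. Counting signs in a planar graph goes back to Tutte [16]; see also [17], [18]. Bou-Rabee, Cooperman and Ganguly [19] combine such a count with a nearly empty range of magnitudes to obtain exponential unique continuation bounds. Lemmas 5 and 6 below use a related device.

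Section II introduces meshes, the network model and the problem. Section III develops the isolation theorem. Section IV treats the limits of sensor placement, dense failures and directed networks. Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

The letter $C$ denotes positive constants that depend only on the parameters $\kappa,\gamma\in(0,1]$ introduced below. Distances and diameters are measured in hops in the faultless graph. The distance between two links is the least distance between their endpoints. A set of nodes or links is *$d$-separated* if its elements are pairwise at distance at least $d$.

### A. Plane Graphs and Meshes

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple 2-connected plane graph with $N$ nodes. Each face is bounded by a cycle, and the cycle bounding the outer face is the *outer cycle*. A *corner* is a pair $(i,\phi)$ consisting of a node and an incident face. A link has four corners, formed from its two ends and its two faces. Each corner belongs to exactly two links. There are $M=2|\mathcal E|\le 6N$ corners in all.

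Orient the links arbitrarily. For a function $\alpha$ on nodes and a function $\beta$ on faces, put
$$\nabla\alpha(e)=\alpha(\text{tail of }e)-\alpha(\text{head of }e),\qquad \nabla\beta(e)=\beta(\text{left of }e)-\beta(\text{right of }e).$$
Let $\mathbf b_e$ be the incidence vector of $e$, so that $\nabla\alpha(e)=\mathbf b_e^T\alpha$. A *circulation* is a function $j$ on links with $\sum_e j_e\mathbf b_e=\mathbf 0$. By planar duality, the circulations are exactly the functions $\nabla\beta$. In particular,
$$\sum_{e\in\mathcal E}\nabla\alpha(e)\,\nabla\beta(e)=0\qquad\text{for all }\alpha,\beta. \tag{1}$$

**Definition 1 (Mesh).** For $\mathcal U\subseteq\mathcal V$, let $\operatorname{size}(\mathcal U)$ be the larger of $(\sum_{i\in\mathcal U}\deg i)^{1/2}$ and the greatest diameter of a connected subset of $\mathcal U$. The graph $\mathcal G$ is a *$\kappa$-mesh* if any two node sets $\mathcal U,\mathcal U'$ are joined by at least $\kappa\min\{\operatorname{size}(\mathcal U),\operatorname{size}(\mathcal U')\}$ node-disjoint paths. Paths of length zero are allowed.

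We identify a set of links $\mathcal D$ with the subgraph it forms. A node of $\mathcal D$ is a *boundary node* if it meets a link outside $\mathcal D$. A link of $\mathcal D$ is *inner* if every link sharing a corner with it lies in $\mathcal D$.

**Definition 2 (Regular Link).** A link $e$ of a $\kappa$-mesh is *regular* if every connected subgraph $\mathcal D\ni e$ with at least two links and diameter at most $4/\kappa$ has at least $3+\min\{2,\iota\}$ boundary nodes, where $\iota$ is the number of inner links of $\mathcal D$.

Regularity is a condition on a bounded neighborhood of $e$, and it does not involve $k$.

**Lemma 1 (Grids).** *Let $L\ge20$. The $L\times L$ square grid is a $\frac12$-mesh. So is the cylindrical grid obtained by closing each row into a cycle, drawn with its bottom row as the outer cycle. In both graphs, every link at distance at least $9$ from all nodes of degree less than four is regular.*

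### B. Network Dynamic Model

Each node has a scalar state. Link $e$ carries the flow $h_e(\mathbf b_e^T\mathbf x)$, where
$$\gamma\le\frac{h_e(t)-h_e(t')}{t-t'}\le1\qquad(t\ne t'). \tag{2}$$
After the links in a set $\mathcal F$ fail, the network evolves according to
$$\dot{\mathbf x}=\mathbf w-\sum_{e\notin\mathcal F}h_e(\mathbf b_e^T\mathbf x)\,\mathbf b_e, \tag{3}$$
where $\mathbf w$ is a constant input whose entries sum to zero. Linear laws give the weighted agreement protocol, whose steady states solve the DC power flow equations.

If the surviving graph is connected, then (3) converges exponentially to a steady state. This steady state is unique up to a common offset, which depends on the unknown initial state.

### C. Detection, Isolation, and Sensor Location Problems

The designer knows $\mathcal G$, the laws $h_e$, the input $\mathbf w$, a bound $k\ge1$ on $|\mathcal F|$, and a noise level $\varepsilon>0$. Each sensor $p$ in a set $\mathcal S\subseteq\mathcal V$ reports one number $y_p$ with
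$$|y_p-x_p|\le\varepsilon,$$
where $\mathbf x$ is a steady state of (3). The errors may be adversarial and may include a remaining transient. *Detection* means deciding whether $\mathcal F$ is empty, and *isolation* means finding $\mathcal F$. The *sensor location problem* is to choose a small set $\mathcal S$ that permits both.

## III. Failure Detection and Isolation

We compare two explanations of the same readings. Their difference behaves like a rational function with at most $2k$ poles, and such a function cannot be small at too many boundary points.

### A. Modeling Multiple Link Failures

Following the fault-replicant idea of [1], we write a failure as an input to the faultless network. A steady state of (3) satisfies
$$\sum_{e\in\mathcal E}\big(h_e(\mathbf b_e^T\mathbf x)-a_e\big)\mathbf b_e=\mathbf w, \tag{4}$$
where $a_e=h_e(\mathbf b_e^T\mathbf x)$ for $e\in\mathcal F$ and $a_e=0$ otherwise. The *amplitude* $a_e$ is the flow that the failed link would carry at the new state. A failure of amplitude zero leaves no trace, so we measure the noise against
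$$a_{\min}=\min_{e\in\mathcal F}|a_e|,$$
with $a_{\min}=\infty$ when $\mathcal F$ is empty.

**Definition 3 (Conjugate Pair).** A function $u$ on nodes and a function $v$ on faces form a *conjugate pair with poles* $\mathcal P\subseteq\mathcal E$ if $v$ vanishes on the outer face and, for each $e\notin\mathcal P$,
$$\nabla v(e)=c_e\nabla u(e)\quad\text{for some }c_e\in[\gamma,1].$$
The *modulus* of a corner is $\rho(i,\phi)=\max\{|u(i)|,|v(\phi)|\}$.

**Lemma 2 (Difference of Two Explanations).** *Let $(\mathbf x,\mathbf a)$ and $(\mathbf x',\mathbf a')$ satisfy (4), with amplitudes supported on $\mathcal F$ and $\mathcal F'$, respectively. Then $u=\mathbf x-\mathbf x'$ belongs to a conjugate pair with poles $\mathcal F\cup\mathcal F'$. Each $e\in\mathcal F\setminus\mathcal F'$ has a corner of modulus at least $|a_e|/4$.*

### B. Impact of Failures on the Steady State

Fix a conjugate pair on a $\kappa$-mesh.

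**Definition 4 (Clusters).** At a level $\theta>0$, a corner is *high* if its modulus exceeds $\theta$, and *low* otherwise. Among the links having a high corner, join two whenever they share a high corner. The resulting connected classes are the *$\theta$-clusters*. The *rim* of a cluster is the set of its nodes that have a low corner.

Clusters are link-disjoint connected subgraphs. If $\theta'\ge\theta$, each $\theta'$-cluster lies in a $\theta$-cluster. In the next three lemmas $n\ge1$.

**Lemma 3 (A Quiet Arc).** *Suppose that there are at most $n$ poles and that $|u|\le\theta$ at $2n+1$ nodes of the outer cycle. Then $|u|\le\theta$ on a whole arc of the outer cycle joining two of these nodes.*

**Lemma 4 (Shrinking of Clusters).** *Suppose that there are at most $n$ poles, that $d\ge Cn$, and that $|u|\le\theta$ on an arc of the outer cycle of diameter at least $d$. Then there is a level $\theta'\ge\theta$ with*
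$$\log(\theta'/\theta)\le Cn\log(2+N/d^2)$$
*at which every cluster has diameter less than $d$.*

**Lemma 5 (An Empty Range).** *Let $\mathcal D$ be a union of $\theta$-clusters containing at most $n$ poles. Then there is a level $\theta'\ge\theta$ with*
$$\log(\theta'/\theta)\le C(n^2+n\log N)$$
*such that no corner of a link of $\mathcal D$ has modulus in $(\theta',3\theta'/\gamma]$.*

**Lemma 6 (Size of the Rim).** *Let $\mathcal D$ be a $\theta$-cluster whose links have no corner of modulus in $(\theta,3\theta/\gamma]$. Suppose that $\mathcal D$ contains $n$ poles, of which $n_0$ are inner links of $\mathcal D$. Then its rim has at most $n+n_0$ nodes.*

**Remark 1.** Lemma 5 counts only the poles inside $\mathcal D$. Once Lemma 4 has placed the true failures in different clusters, we apply Lemma 5 with $n=2$. This is why $k$ does not multiply $\log N$ in the main theorem.

### C. Algorithm for Fault Detection and Isolation

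The designer returns a smallest set of links that explains the readings.

**Routine 1** (Determine the failed links).

1. List the sets $\mathcal F'\subseteq\mathcal E$ with $|\mathcal F'|\le k$ in order of increasing cardinality.
2. Return the first one for which (3), with $\mathcal F'$ in place of $\mathcal F$, has a steady state $\mathbf x'$ satisfying $|x'_p-y_p|\le\varepsilon$ for all $p\in\mathcal S$.

**Theorem 1 (Isolation with $4k+1$ Noisy Sensors).** *There is a constant $C=C(\kappa,\gamma)$ with the following property. Let $\mathcal G$ be a $\kappa$-mesh with link laws satisfying (2), and let $d\ge Ck$. Let $\mathcal S$ be any $d$-separated set of $4k+1$ nodes of the outer cycle. Let $\mathcal F$ be a $d$-separated set of at most $k$ failed links, and suppose that*
$$\frac{a_{\min}}{\varepsilon}\ \ge\ N^{C}\Big(2+\frac N{d^2}\Big)^{Ck}. \tag{5}$$
*Then the output $\mathcal F'$ of Routine 1 satisfies the following.*

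*(a) If the links of $\mathcal F$ are regular, then $\mathcal F'=\mathcal F$.*

*(b) If $\mathcal G$ is 3-connected, then, even without regularity, there is a bijection from $\mathcal F$ to $\mathcal F'$ that moves each link by distance at most $4/\kappa$.*

**Remark 2.** Nothing is assumed about the separation, regularity or amplitudes of the competing sets $\mathcal F'$. The sensor locations do not depend on the link laws or on the input.

**Remark 3.** The proof uses only (4), so it also applies when the routine fits arbitrary amplitudes on $\mathcal F'$. This covers partial failures. For linear laws it also removes the need to know $\mathbf w$. Indeed, the change in steady state satisfies (4) with $\mathbf w=\mathbf 0$, so one may use the difference of the readings before and after the failure, with noise level $2\varepsilon$.

## IV. Efficient Sensor Placement

### A. Limits on the Number and Accuracy of Sensors

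**Theorem 2 (Converse).** *Consider the $L\times L$ cylindrical grid with $L\ge20$ even and $h_e(t)=t$. In each case below there are an input $\mathbf w$ and two disjoint failure sets with steady states $\mathbf x,\mathbf x'$ as stated. Each set consists of $k$ regular, $d$-separated links and has $a_{\min}=1$.*

*(a) If $8k$ divides $L$ and $d=L/(4k)$, then $\mathbf x$ and $\mathbf x'$ agree at $4k$ equally spaced nodes of the outer cycle.*

*(b) If $d$ is a positive integer with $2kd\le L$, then at every node $p$ of the outer cycle*
$$|x_p-x'_p|\le\frac3L\Big(\frac{5kd}{L}\Big)^{2k-1}.$$

**Remark 4.** Part (a), with $L$ large, shows that $4k+1$ cannot be replaced by $4k$ in Theorem 1. If $25k^2d\le L=\sqrt N$, the bound in (b) is at most $(3/L)(d/L)^{k/2}$. In this range (5) is optimal up to the value of $C$, for every method and even with a sensor at every node of the outer cycle.

### B. Dense Failures on the Square Grid

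On a grid, the separation requirements of Theorem 1 restrict $k$ to order $N^{1/4}$. With more accurate readings they can be relaxed. Call a set of links *scattered* if, for every $t\ge2$, no $t$ of its links fit in a block of $4t$ consecutive rows and $4t$ consecutive columns. For example, vertical links placed at every ninth position along a row are scattered.

**Theorem 3 (Scattered Failures).** *Consider the $L\times L$ square grid, $L\ge20$, with link laws satisfying (2). Let $\mathcal S$ be any $4k+1$ nodes on one side. If $\mathcal F$ is a scattered set of at most $k$ regular links and $a_{\min}/\varepsilon\ge e^{Ck^2}N^{Ck}$, then Routine 1 returns $\mathcal F$.*

### C. Directed Networks and Jump Discontinuities

Planarity also limits the cancellation of the derivative jumps studied in [1]. In this subsection only, $\mathcal G$ is any digraph drawn in the plane without crossings, with $\mathcal S$ on the outer face. The scalar node signals satisfy
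$$y_i=\sum_{(j,i)\in\mathcal E}H_{ij}\,y_j+w_i+f_i. \tag{6}$$
Each $H_{ij}$ is a finite-dimensional LTI system of relative degree $r_{ij}\ge1$ with $\lim_{s\to\infty}s^{r_{ij}}H_{ij}(s)>0$. The initial states and the smooth inputs $w_i$ are arbitrary. The fault-replicant input $f_i$ vanishes before the failure time $t_f$ and is smooth on $[t_f,\infty)$. It is zero unless $i$ is the head of a failed link.

**Definition 5 (Double Linking).** A *double linking* of a set $\mathcal X\subseteq\mathcal V\setminus\mathcal S$ is a family of $2|\mathcal X|-1$ directed paths from $\mathcal X$ to $\mathcal S$, at most two from each node, which are disjoint except for common starting nodes. Its *order* is the sum of $r_{ij}$ over its links.

The existence of a double linking can be tested by one maximum flow computation.

**Theorem 4 (Jumps under Simultaneous Failures).** *Suppose that $\mathcal X$ has a double linking of order $z$. If $\mathbf f$ is supported on $\mathcal X$ and its lowest discontinuous derivative has order $q$, then some sensor signal has a jump at $t_f$ in a derivative of order at most $q+z$. Moreover, if two scenarios with heads in $\mathcal X$ give the same sensor jumps through order $q+z$, then their fault-replicant inputs have the same jumps through order $q$.*

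**Remark 5.** Comparing two sets of at most $k$ heads uses at most $4k-1$ sensors. For a single head, a shortest path of length $\ell$ and $q=r_{ij}=r$, the bound is the order $r(\ell+1)$ found in [1]. Unlike Theorem 1, this result requires exact data and concerns the heads of links.

## V. Examples and Discussions

**Example 1 (Random Failures).** Choose $k$ links uniformly at random in the $L\times L$ square grid, and let $d=\lfloor\delta L/k\rfloor$ with $0<\delta\le1/5$. Suppose that $d\ge Ck$. The links are regular and $d$-separated with probability $1-O(\delta^2+k/L)$. Place $4k+1$ sensors at spacing $d$ along one side. Theorem 1 then requires only that $\log(a_{\min}/\varepsilon)$ exceed a constant multiple of
$$\log N+k\log(k/\delta).$$
For fixed $\delta$, this is polynomial accuracy up to $k=O(\log N/\log\log N)$.

For larger $k$, the expected number of subsets violating the scattering condition is at most $\sum_{t=2}^k\binom kt(Ct^2/N)^{t-1}$. This is $O(k^2/N)$ when $k=o(\sqrt N)$. Throughout that range, the geometric conditions of Theorem 3 hold with probability tending to one.

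**Example 2 (Lossless Power Networks).** Let $h_e(t)=g_e\sin t$ for $|t|\le\varphi<\pi/2$, with $g_e\in[g,1]$ and $g>0$. Continue $h_e$ along its tangent lines outside this interval. Then (2) holds with $\gamma=g\cos\varphi$. The model thus includes the lossless AC equations with fixed voltage magnitudes, whenever the surviving lines respect the angle limit. The coefficients $c_e$ of Definition 3 now depend on the two states being compared, so a guarantee for all weights is needed.

**Example 3 (The Role of the Hypotheses).** Some separation of the failures is necessary. At a node of degree four with unit linear laws, the loss of two of its links and the loss of the other two can give steady states that differ only at that node (Appendix H).

The freedom in placing the sensors relies on planarity. Take a cubic grid of odd side with unit linear laws and a mirror-symmetric input. The failure of a link and that of its mirror image give the same readings on the entire mirror plane, including all its surface nodes.

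In Definition 5, $2|\mathcal X|-2$ paths would not suffice. Let each of the nodes $1,\dots,n-1$ feed two sensors of its own, let node $0$ feed all $2n-2$ sensors, and let all links be identical. This graph is outerplanar, and the inputs $f_1=\dots=f_{n-1}=-f_0$ cancel at every sensor.

## VI. Conclusions

In a planar mesh, $4k+1$ well-spaced boundary sensors isolate $k$ separated regular link failures for all link laws with slopes in a fixed positive range. The required accuracy is governed by $\log N+k\log(2+N/d^2)$. The cylindrical grid shows that the sensor count in this statement is exact, and that the accuracy has the right order when $25k^2d\le\sqrt N$.

Two questions remain open. Routine 1 examines $N^{O(k)}$ candidates, and we do not know a decoder whose running time is polynomial in both $N$ and $k$. We also have no time-domain noise bound for the directed model with unknown inputs.

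## Appendix: Proofs for the Main Results

### A. Proof of Lemma 1: Grids

By Menger's theorem, it suffices to show that if a set of $b$ nodes meets all paths from $\mathcal U$ to $\mathcal U'$, then one of these sets has size at most $2b$. This is clear if $b\ge L$, since every set has size at most $2L$.

If $b<L$, some row and some column avoid the $b$ nodes. The union of all such rows and columns is connected, so one of the two sets, say $\mathcal U$, misses it. Then $\mathcal U$ lies in the intersection of at most $b$ rows with at most $b$ columns. Its degrees sum to at most $4b^2$, and its connected subsets have diameter at most $2b$.

For regularity, let $\mathcal D$ be as in Definition 2. Its diameter is at most $8$, so all its nodes have degree four in $\mathcal G$ and it does not wrap around the cylinder. The extreme nodes of $\mathcal D$ in each row and each column are therefore boundary nodes.

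Two adjacent links of $\mathcal D$ either span three rows or three columns, or they span two rows with two nodes in one of them. In each case there are at least three boundary nodes. If $\mathcal D$ has an inner link, then it contains a $2\times3$ or $3\times2$ block of nodes, and there are at least six. ∎

### B. Proof of Lemma 2: Difference of Two Explanations

By (2), $h_e(\mathbf b_e^T\mathbf x)-h_e(\mathbf b_e^T\mathbf x')=c_e\nabla u(e)$ with $c_e\in[\gamma,1]$. Subtracting the two instances of (4) shows that $c_e\nabla u(e)-a_e+a'_e$ is a circulation. Write it as $\nabla v(e)$, with $v=0$ on the outer face. This gives the conjugate pair.

For $e\in\mathcal F\setminus\mathcal F'$ we have $|a_e|\le|\nabla u(e)|+|\nabla v(e)|$. One of the four values of $u$ and $v$ at $e$ thus has absolute value at least $|a_e|/4$. ∎

### C. Proof of Lemma 3: A Quiet Arc

We will repeatedly use the following fact. At a link that is not a pole, $\nabla u$ and $\nabla v$ have the same sign. Hence, for nondecreasing functions $\psi,\chi$,
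$$\nabla(\psi\circ u)(e)\,\nabla(\chi\circ v)(e)\ge0\qquad(e\notin\mathcal P). \tag{7}$$

Let $\alpha$ be the indicator of $\{u>\theta\}$, let $\beta=\operatorname{sign}v$, and put $q_e=\nabla\alpha(e)\nabla\beta(e)$. Let $s_e=1$ if $e$ is on the outer cycle and $\nabla\alpha(e)\ne0$, and let $s_e=0$ otherwise.

If $e$ is not a pole and $s_e=1$, then $\nabla v(e)\neq0$. Since $v$ vanishes on the outer face, $q_e=1$. Together with (7), this gives $s_e\le q_e$ at all links that are not poles.

At a pole, $s_e-q_e\le2$, because $|q_e|\le1$ on the outer cycle and $|q_e|\le2$ elsewhere. By (1), $\sum_es_e\le2n$.

The $2n+1$ given nodes divide the outer cycle into $2n+1$ arcs. An arc containing a node with $u>\theta$ contributes at least two to $\sum_e s_e$, so there are at most $n$ such arcs. The same argument for $(-u,-v)$ shows that at most $n$ arcs contain a node with $u<-\theta$. At least one arc remains. ∎

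### D. A Localized Length–Area Inequality

Let $\mathcal D$ be a union of $\theta$-clusters containing at most $n$ poles, where $n\ge1$. We establish four facts.

*1) Localization.* If $\psi$ or $\chi$ vanishes on $[-\theta,\theta]$, then
$$\sum_{e\in\mathcal D}\nabla(\psi\circ u)(e)\,\nabla(\chi\circ v)(e)=0. \tag{8}$$

Suppose that $\psi$ does. Let $\alpha=\psi\circ u$ on the nodes of $\mathcal D$, and let $\alpha=0$ elsewhere. If $\alpha(i)\ne0$, all corners at $i$ are high, so all links at $i$ lie in one cluster, which is contained in $\mathcal D$. Thus $\nabla\alpha$ vanishes outside $\mathcal D$, and (1) gives (8). The argument for $\chi$ is the same, with faces in place of nodes.

*2) Energy.* Let $R\ge2\theta$. Let $\omega_e\in[0,1]$ be the oscillation, over the four corners of $e$, of $\rho/R$ truncated to $[1,2]$. We claim that
$$\sum_{e\in\mathcal D}\omega_e^2\le B:=145\,n/\gamma^2. \tag{9}$$

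Let $\chi(t)$ be the truncation of $t$ to $[-3R,3R]$. Let $\psi(t)$ be $\chi(t)$ minus the truncation of $t$ to $[-\theta,\theta]$. Both functions are nondecreasing and bounded in absolute value by $3R$. Put
$$q_e=\nabla(\psi\circ u)(e)\nabla(\chi\circ v)(e)+\nabla(\chi\circ u)(e)\nabla(\psi\circ v)(e).$$
By (8), these numbers sum to zero over $\mathcal D$. At a pole, $q_e\ge-72R^2$. At any other link, $q_e\ge0$ by (7).

Now let $e$ be a link that is not a pole and has $\omega_e>0$, and put $\delta=|\nabla u(e)|$. The two values of $u$ at $e$ span an interval, and so do the two values of $v$. Both intervals have length in $[\gamma\delta,\delta]$, so $R\omega_e\le\min\{\delta,R\}$.

Some corner of $e$ has modulus below $2R$. Both intervals therefore meet $(-2R,2R)$, and $\chi$ increases by at least $\min\{\gamma\delta,R\}$ on each. Some corner has modulus above $R$, so one of the intervals contains a point $t$ with $R\le|t|\le2R$. Since $\theta\le R/2$, the function $\psi$ increases by at least $\min\{\gamma\delta,R/2\}$ on that interval. It follows that $q_e\ge\gamma^2R^2\omega_e^2/2$.

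The links that are not poles thus contribute at most $144n/\gamma^2$ to (9), and the poles contribute at most $n$.

*3) Length and area.* For $t\ge\theta$, let $\mathcal H_t$ be the set of corners of links of $\mathcal D$ with modulus above $t$. Both links of such a corner belong to $\mathcal D$. Call a link *$t$-mixed* if it has corners both in and outside $\mathcal H_t$. For $j\ge1$ put
$$R_j=2^j\theta,\qquad m_j=|\mathcal H_{R_j}|,\qquad \mu_j=\min\{m_{j+1},\,M-m_j\},\qquad C_1=1160/\gamma^2.$$
If at least $\ell\ge C_1n$ links are $t$-mixed for every $t\in[R_j,R_{j+1}]$, then
$$m_j-m_{j+1}\ge\frac{\ell^2}{C_1n}. \tag{10}$$

To prove this, take $R=R_j$. For $e\in\mathcal D$, the number $R\omega_e$ is the measure of the set of $t\in[R,2R]$ for which $e$ is $t$-mixed. Hence $\sum_{e\in\mathcal D}\omega_e\ge\ell$.

By (9), at most $B$ links of $\mathcal D$ have $\omega_e=1$. A link of $\mathcal D$ with $0<\omega_e<1$ has a corner of modulus in $(R,2R)$, so there are at most $2(m_j-m_{j+1})$ such links. The Cauchy–Schwarz inequality gives
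$$\ell\le B+\sqrt{2B(m_j-m_{j+1})}.$$
Since $\ell\ge C_1n=8B$, this implies (10).

The mesh property supplies mixed links. Let $\mathcal U_t$ be the set of nodes with a corner outside $\mathcal H_t$, and let $\mathcal U'_t$ be the set of ends of links with a corner in $\mathcal H_t$. If a node meets no mixed link, then either all corners of all its links lie in $\mathcal H_t$ or none does. Which case holds cannot change along a path of such nodes. Every path from $\mathcal U_t$ to $\mathcal U'_t$ therefore contains an end of a mixed link, and
$$\#\{t\text{-mixed links}\}\ge\frac\kappa2\min\{\operatorname{size}(\mathcal U_t),\operatorname{size}(\mathcal U'_t)\}. \tag{11}$$
A node $i$ has $\deg i$ corners. For $t\in[R_j,R_{j+1}]$, both sizes in (11) are thus at least $\sqrt{\mu_j}$.

*4) Counting levels.* For $\lambda>0$ and $0<\eta\le1$,
$$\#\{j:\ m_j-m_{j+1}\ge\eta(\lambda+\mu_j)\}\le\frac4\eta\log\Big(1+\frac M\lambda\Big). \tag{12}$$
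Indeed, the ratio $(M-m_j+\lambda)/(m_j+\lambda)$ is nondecreasing in $j$ and lies between $(1+M/\lambda)^{-1}$ and $1+M/\lambda$. At each index counted in (12), it grows by a factor of at least $1+\eta\ge e^{\eta/2}$.

### E. Proofs of Lemmas 4 and 5: Shrinking of Clusters and an Empty Range

*Lemma 4.* Apply Appendix D to the union of all $\theta$-clusters. Call $j$ *long* if some $R_{j+1}$-cluster has diameter at least $d$. Let $j$ be long and let $t\in[R_j,R_{j+1}]$.

The set $\mathcal U'_t$ contains the nodes of that cluster. The set $\mathcal U_t$ contains the given arc, because the corners of the arc on the outer face have modulus at most $\theta$. Both sizes in (11) are therefore at least $\max\{d,\sqrt{\mu_j}\}$. If $d\ge2C_1n/\kappa$, then (10) applies and gives
$$m_j-m_{j+1}\ge\frac{\kappa^2}{8C_1n}\,(d^2+\mu_j).$$
By (12), at most $Cn\log(2+N/d^2)$ indices are long. Take $\theta'=R_{j+1}$ for the first $j$ that is not long. ∎

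*Lemma 5.* Call $j$ *occupied* if $m_j>m_{j+1}$, and put $\mu^*=(2C_1n/\kappa)^2$. Distinct occupied indices have distinct values of $m_{j+1}$ and distinct values of $M-m_j$. So at most $2(\mu^*+1)$ of them have $\mu_j<\mu^*$.

If $\mu_j\ge\mu^*$, then (10) and (11) give
$$m_j-m_{j+1}\ge\frac{\kappa^2}{8C_1n}\,(1+\mu_j).$$
By (12), the total number $Q$ of occupied indices is at most $C(n^2+n\log N)$.

Let $p=\lceil\log_2(3/\gamma)\rceil$. Among the first $p(Q+1)$ indices there are $p$ consecutive ones that are not occupied. If $j$ is the first of them, take $\theta'=R_j$. ∎

### F. Proof of Lemma 6: Size of the Rim

For $e\in\mathcal D$, let $s_e$ be the number of its low corners. These are the pairs of an end with $|u|\le\theta$ and a face with $|v|\le\theta$. Since $e$ has a high corner, $s_e\in\{0,1,2\}$.

Let $i$ be a rim node. Start from a link of $\mathcal D$ at $i$ and turn around $i$ until the first low corner is reached. All links passed belong to $\mathcal D$. The two directions of turning give two different pairs consisting of a link of $\mathcal D$ and one of its low corners at $i$. Thus
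$$2\,|\text{rim}|\le\sum_{e\in\mathcal D}s_e.$$

Let $\psi(t)=\operatorname{sign}t$ for $|t|>\theta$, and $\psi(t)=0$ otherwise. Put $q_e=\nabla(\psi\circ u)(e)\nabla(\psi\circ v)(e)$. By (8), $\sum_{e\in\mathcal D}q_e=0$. Moreover, $|q_e|\le4$ if $s_e=0$, $|q_e|=1$ if $s_e=1$, and $q_e=0$ if $s_e=2$.

Suppose that $e$ is not a pole. If $s_e=2$, then one of $|\nabla u(e)|$ and $|\nabla v(e)|$ is at most $2\theta$, so both are at most $2\theta/\gamma$. All corners of $e$ then have modulus at most $3\theta/\gamma$. By hypothesis they are all low, which is impossible. Hence $s_e\le1$, and (7) gives $s_e-q_e\le0$.

At a pole, $s_e-q_e\le2$ if $s_e\ge1$, and $s_e-q_e\le4$ if $s_e=0$. In the latter case all corners of $e$ are high, so $e$ is inner. Summing over $\mathcal D$ gives $2\,|\text{rim}|\le2n+2n_0$. ∎

We record three observations for the next proof.

**(i)** A node of a cluster that is not on its rim has only high corners, so all its links belong to the cluster. Hence the rim contains all boundary nodes. Also, a path that meets the cluster and avoids its rim contains no node with a low corner.

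**(ii)** A cluster as in Lemma 6 has at least two links. A single link would have two boundary nodes, while $n\le1$ and $n_0=0$.

**(iii)** A cluster as in Lemma 6 with at most two poles and diameter at most $4/\kappa$ contains no regular link. Indeed, it has at most $n+n_0\le2+\min\{2,\iota\}$ boundary nodes.

### G. Proofs of Theorems 1 and 3: Isolation

The true set passes the test in Routine 1. The routine therefore returns a set $\mathcal F'$ with $|\mathcal F'|\le|\mathcal F|$, or equivalently
$$|\mathcal F'\setminus\mathcal F|\le|\mathcal F\setminus\mathcal F'|. \tag{13}$$
Lemma 2 gives a conjugate pair with at most $2k$ poles and with $|u|\le2\varepsilon$ on $\mathcal S$. Each link of $\mathcal F\setminus\mathcal F'$ belongs to a cluster at every level below $a_{\min}/4$.

*Theorem 1.* By Lemma 3, $|u|\le2\varepsilon$ on an arc joining two sensors. This arc has diameter at least $d$. Lemma 4 gives a level $\theta_1$ with
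$$2\varepsilon\le\theta_1\le2\varepsilon\,(2+N/d^2)^{C_2k}$$
at which all clusters have diameter less than $d$. Lemma 5 with $n=2$ raises a level by a factor of at most $N^{C_3}$. Here $C_2$ and $C_3$ depend only on $\kappa$ and $\gamma$. Choose the constant of the theorem large enough that Lemma 4 applies, that $d>4/\kappa$, and that (5) implies $N^{C_3}\theta_1<a_{\min}/4$.

For $e\in\mathcal F\setminus\mathcal F'$, let $\mathcal D_e$ be the $\theta_1$-cluster containing $e$. It contains no other link of $\mathcal F$, because $\mathcal F$ is $d$-separated. In particular, these clusters are pairwise link-disjoint.

Suppose that $\mathcal D_e$ contains at most one link of $\mathcal F'\setminus\mathcal F$. Then it contains at most two poles. Lemma 5 gives a level $\theta_2\in[\theta_1,a_{\min}/4)$ at which the cluster $\mathcal D'_e\subseteq\mathcal D_e$ containing $e$ satisfies the hypothesis of Lemma 6. Its rim has at most four nodes. By observation (i), this rim meets every path from $\mathcal D'_e$ to the arc. The mesh property gives
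$$\kappa\min\{\operatorname{diam}\mathcal D'_e,\ d\}\le4,$$
so $\operatorname{diam}\mathcal D'_e\le4/\kappa$.

In case (a), this contradicts observation (iii). Each $\mathcal D_e$ therefore contains at least two links of $\mathcal F'\setminus\mathcal F$, and so $|\mathcal F'\setminus\mathcal F|\ge2|\mathcal F\setminus\mathcal F'|$. With (13), this forces $\mathcal F'=\mathcal F$.

In case (b), $\mathcal D'_e$ has at least three nodes by observation (ii). It omits some node of $\mathcal G$, since its diameter is less than $d$. By 3-connectivity it has at least three boundary nodes. Lemma 6 then shows that it contains a second pole, which must belong to $\mathcal F'\setminus\mathcal F$.

Thus every $\mathcal D_e$ contains at least one link of $\mathcal F'\setminus\mathcal F$, and if it contains exactly one, that link is within distance $4/\kappa$ of $e$. By (13), every $\mathcal D_e$ contains exactly one, and these links exhaust $\mathcal F'\setminus\mathcal F$. Extending this correspondence by the identity on $\mathcal F\cap\mathcal F'$ gives the bijection. ∎

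*Theorem 3.* Assume that the sensors are in the bottom row. Apply Lemma 5, with $n=2k$, to the union of all $2\varepsilon$-clusters. If $C$ is large, this gives a level $\theta\in[2\varepsilon,a_{\min}/4)$ at which Lemma 6 applies to every cluster.

Let $\mathcal D$ be a $\theta$-cluster containing $t\ge1$ links of $\mathcal F$ and $t'$ links of $\mathcal F'\setminus\mathcal F$. Its rim has $b\le2(t+t')\le4k$ nodes. Some column containing a sensor avoids the rim. So does some row, because $L\ge4k+1$.

The union of the rows and columns that avoid the rim is therefore connected and contains a sensor, which has a low corner. By observation (i), this union misses $\mathcal D$. Since $\mathcal D$ is connected, it fits in a block of $b$ consecutive rows and $b$ consecutive columns.

If $t\ge2$, the scattering condition gives $b>4t$, and hence $t'>t$. If $t=1$ and $t'\le1$, then $b\le4$ and $\mathcal D$ has diameter at most $6$, contradicting observation (iii). So $t'>t$ in all cases.

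If $\mathcal F\setminus\mathcal F'$ were nonempty, summing over the clusters that meet it would contradict (13). Thus $\mathcal F\setminus\mathcal F'$ is empty, and (13) gives $\mathcal F'=\mathcal F$. ∎

### H. Proof of Theorem 2: Converse

Let $\mathcal L=\sum_e\mathbf b_e\mathbf b_e^T$. We first realize prescribed amplitudes. Let $\mathcal F,\mathcal F'$ be disjoint sets whose union is a forest, let $\mathbf a,\mathbf a'$ be supported on them, and let $u$ solve
$$\mathcal Lu=\sum_e(a_e-a'_e)\mathbf b_e.$$
Because the union is a forest, we can choose $\mathbf x$ with $\mathbf b_e^T\mathbf x=a_e$ on $\mathcal F$ and $\mathbf b_e^T\mathbf x=a'_e+\mathbf b_e^Tu$ on $\mathcal F'$. Put $\mathbf x'=\mathbf x-u$ and $\mathbf w=\mathcal L\mathbf x-\sum_ea_e\mathbf b_e$. Then $\mathbf x$ and $\mathbf x'$ are steady states for the two failure sets, with the same input and the prescribed amplitudes. Taking $u$ to be the indicator of a node gives the first claim of Example 3.

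Number the rows of the cylinder $0,\dots,L-1$, with row $0$ outermost, and number the columns modulo $L$. We use only links from row $L/2-1$ to row $L/2$. These are regular by Lemma 1.

*(a)* Put $q=L/(8k)$ and take the links in columns $4qj$, for $0\le j<2k$. Assign even $j$ to $\mathcal F$ with amplitude $1$, and odd $j$ to $\mathcal F'$ with amplitude $-1$. The solution $u$ of mean zero is invariant under rotation by $4q$ columns and under reflection in column $0$. It is therefore constant on the $4k$ nodes of row $0$ whose columns are odd multiples of $q$. Subtract this constant from $u$.

*(b)* Put $p=2k-1$ and take the links in columns $jd$, for $0\le j\le p$, with amplitudes $\binom pj$. Assign even $j$ to $\mathcal F$ and odd $j$ to $\mathcal F'$. Take the Fourier transform along the rows, at frequencies $\xi=2\pi m/L$ with $-L/2<m\le L/2$. The transform of $\mathbf a-\mathbf a'$ has modulus
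$$|2\sin(\xi d/2)|^p\le(|\xi|d)^p.$$
It vanishes at $\xi=0$, so we may take that mode of $u$ to be zero.

For $\xi\neq0$, define $\tau>0$ by $\cosh\tau=2-\cos\xi$. The response to a unit amplitude is antisymmetric about the middle of the cylinder. In rows $l<L/2$ it equals
$$\frac{\cosh(\tau(l+\frac12))}{2\cosh(\tau/2)\cosh(\tau L/2)},$$
as substitution verifies. In row $0$ this is at most $e^{-\tau L/2}$.

The function $\tau=2\operatorname{arsinh}(\sin(|\xi|/2))$ is concave for $|\xi|\in[0,\pi]$, and comparison with its chord gives $\tau\ge|\xi|/2$. On row $0$, therefore,
$$|u|\le\frac2L\sum_{m\ge1}\Big(\frac{2\pi md}L\Big)^pe^{-\pi m/2}\le\frac3L\Big(\frac{2\pi pd}{eL}\Big)^p\le\frac3L\Big(\frac{5kd}L\Big)^p.$$
Here we used $m^pe^{-m}\le(p/e)^p$ and $\sum_{m\ge1}e^{-(\pi/2-1)m}<3/2$. ∎

### I. Proof of Theorem 4: Jumps under Simultaneous Failures

For a signal $y$, form the formal series $\hat y=\sum_{l\ge0}\Delta_l\,s^{-l-1}$, where $\Delta_l$ is the jump of its $l$-th derivative at $t_f$. If $\dot\zeta=A\zeta+By$, then $\zeta$ is continuous, so $s\hat\zeta=A\hat\zeta+B\hat y$. Applying this to each link of (6) gives
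$$\hat y_i=\sum_{(j,i)\in\mathcal E}H_{ij}(s)\,\hat y_j+\hat f_i. \tag{14}$$

Let $o(i)\in\{0,1,\dots,\infty\}$ be the order of the first jump of $y_i$. When it is finite, call the sign of that jump the *sign* of $i$. Since all $r_{ij}\ge1$, (14) gives $\min_io(i)=q$.

For $i\notin\mathcal X$, put $\nu(i)=\min_j(o(j)+r_{ij})$, where $j$ ranges over the in-neighbors of $i$. By (14), $\nu(i)\le o(i)$. The high-frequency gains are positive, which has two consequences.

- If $\nu(i)=o(i)<\infty$, some minimizing in-neighbor has the sign of $i$.
- If $\nu(i)<o(i)$, the leading terms cancel, so both signs occur among the minimizing in-neighbors.

Thus each $i\notin\mathcal X$ with finite order has an in-neighbor of the same sign and smaller order. Choose one as its *parent*.

Put $o_{\mathcal S}=\min_{p\in\mathcal S}o(p)$, and let $\theta$ be an integer with $q\le\theta<o_{\mathcal S}$. Let $\mathcal A=\{i:o(i)\le\theta\}$ and $n=|\mathcal A\cap\mathcal X|$. The parent links partition $\mathcal A$ into $n\ge1$ trees, each of a single sign. At least $2n-1$ paths of the double linking start in $\mathcal A$. On each of them, let $j$ be the last node in $\mathcal A$ and let $i$ be the next node. Note that $i\notin\mathcal X$.

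We claim that $\theta<o(j)+r_{ij}$ on at least one of these paths. Otherwise each such $i$ has $\nu(i)\le\theta<o(i)$. It then has in-neighbors of both signs in $\mathcal A$, so it is adjacent to two different trees.

Add a new node in the outer face and join it to all sensors. Contract into it the part of each of these paths that follows its node $i$, and contract each tree to a point. After deleting unneeded links and nodes, we obtain a simple planar bipartite graph. One side has $n+1$ nodes, and the other has $m\ge2n-1$ nodes of degree at least three. Euler's formula gives
$$3m\le2(m+n+1)-4,$$
so $m\le2n-2$. This contradiction proves the claim.

Every integer in $[q,o_{\mathcal S})$ therefore lies in an interval $[o(j),o(j)+r_{ij})$ for some link $(j,i)$ of the double linking. Hence $o_{\mathcal S}-q\le z$, which is the first assertion. The argument uses only the linear relation (14), so the second assertion follows by applying it to the difference of the two scenarios. ∎
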